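# The Communication Cost of Variance Consensus in Distributed MCR² with Linear Heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed maximal coding rate reduction (MCR²), nodes align their representations by repeatedly exchanging $K$ class covariance matrices of size $d\times d$. We determine how far this cost can be reduced in an i.i.d. Gaussian model with random class covariances. Each of $N$ nodes has $n$ samples per class, sees them through its own unknown rotation, and trains a linear head. The heads must nearly maximize the rate reduction and reach variance consensus, at high coding precision and within small fixed tolerances. For large even $d$ and $n/d$ above a constant, two classes need no communication. For $K\ge3$, every randomized interactive protocol needs at least $N(d^2K^{-13n/d}-\log_2 2K)$ bits. A one-way protocol with exhaustive search uses at most $N(d^2K^{-cn/d}+Cd)$ bits, where $c,C>0$ depend only on the consensus tolerance. In this model, the quadratic dependence on $d$ is therefore unavoidable when $n=O(d)$, even though every node already knows the covariances accurately up to rotation. Its coefficient decays exponentially in $n/d$, and a polynomial saving first becomes possible at $n=\Theta(d\log_K d)$.

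**Index Terms:** Distributed learning, maximal coding rate reduction, communication complexity, representation alignment, invariant theory.

## I. Introduction

Devices that train different networks describe the same data in different coordinates. Tian, Ben Issaid and Bennis [1] reconcile these descriptions without sharing parameters. Each node maximizes a local coding rate reduction, subject to the constraint that neighbors have equal class covariances. Enforcing this *variance consensus* costs $\mathcal O(Kd^2)$ numbers per link and iteration [1, Remark 2]. The authors name this cost as an obstacle to scaling and suggest compression and low-rank approximation [1, Remark 5].

It is not obvious that any communication is needed. If the features are free variables, the nodes can assign a block of coordinates to each class in advance, so a lower bound must restrict the encoders. We consider frozen backbones with trainable linear heads, and we let the backbones differ only by a rotation. Even then, a node with i.i.d. data can estimate all the covariances by itself. It could bring them to a canonical form, and with exact covariances this would give consensus for free.

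We show that from three classes on, sampling noise defeats every such scheme, and we find the number of bits needed instead.

### A. Related Works

**Distributed MCR².** The MCR² principle is due to Yu et al. [2]. Its landscape with free features is analyzed in [3], and a federated version based on parameter averaging appears in [4]. Neither these works nor [1] give a communication lower bound.

**Alignment of latent spaces.** Rotational ambiguity is commonly resolved by transmitting pilot features [5] or a reference solution [6]. Dym, Lawrence and Siegel [7] prove that continuous canonicalization is impossible for several group actions. That obstruction is topological. It does not exclude a rule that works on most inputs, and it does not count bits.

**Communication lower bounds.** Bounds for distributed covariance estimation [8], [9] concern a party that lacks the answer. Here every node already has an answer, and the difficulty is to choose the same one. The closest problem is agreement on a common random string from correlated data [10]–[12]. We borrow from that literature the use of noise stability and the device of guessing the transcript. Its bounds concern exact agreement, whereas our nodes need only approximate agreement.

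**Tools.** The lower bound uses the invariant theory of Weyl and Procesi [13], [14]. Diagram expansions of equivariant polynomials were used for low-degree computational bounds in [15]. Lemmas 1 and 2 below adapt to our ensemble two known phenomena, the rigidity of generic matrices [16] and random quantum expanders [17], [18]. The latter lemma uses a dyadic argument in the style of [19]. Our hash is Boufounos's universal quantizer [20].

### B. Contribution

All results concern the Gaussian model with linear heads of Section II, for large even $d$ and $n/d$ above a constant.

- For $K\ge3$ and small tolerances, we prove a lower bound that holds for any number of rounds and any compression scheme. It equals $\Omega(Nd^2)$ when $K$ and $n/d$ are fixed. To our knowledge it is the first communication lower bound for variance consensus.
- At high coding precision, we give a protocol that matches this bound up to the constant in the exponent and an additive $\mathcal O(Nd)$. Its cost bound decreases with $K$, while the cost in [1] increases with $K$. It is not computationally efficient.
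- At high coding precision, we show that $K=2$ needs no communication, so the threshold of three classes is exact.

Section II states the model, Section III gives the protocols, and Section IV gives the bounds. Section V concludes, and the proofs are in the Appendix.

## II. Preliminary

### A. System Model

A connected graph has $N\ge2$ nodes. The dimension $d$ is even, and $\alpha=n/d$. The class covariances are

$$\Sigma_k=\tfrac12I+\tfrac1{4d}G_kG_k^T,\qquad k=1,\dots,K,\tag{1}$$

where the $G_k\in\mathbb R^{d\times2d}$ are independent standard Gaussian matrices. Given these, the matrices $D_{i,k}\in\mathbb R^{d\times n}$ have independent $\mathcal N(0,\Sigma_k)$ columns. Node $i$ observes only $Q_iD_{i,1},\dots,Q_iD_{i,K}$. The $Q_i$ are independent Haar orthogonal matrices that model the backbones.

Put $A_{i,k}=D_{i,k}D_{i,k}^T/n$ and $\bar A_i=\operatorname{avg}_kA_{i,k}$, where $\operatorname{avg}_k=\frac1K\sum_k$. A tilde marks the node's own coordinates, so node $i$ knows $\tilde A_{i,k}=Q_iA_{i,k}Q_i^T$. It outputs a head $\tilde W_i\in\mathbb R^{d\times d}$. With $W_i=\tilde W_iQ_i$, its representations are $Z_{i,k}=W_iD_{i,k}/\sqrt d$.

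A *protocol of cost $b$* is a fixed schedule of $b$ one-bit transmissions along edges. Each bit and each output may depend arbitrarily on the node's data, the bits it has received, and shared and private randomness.

We write $\tau(M)=\operatorname{tr}(M)/d$, $|M|_2=\|M\|_F/\sqrt d$ and $\langle M,M'\rangle=\operatorname{tr}(M^TM')/d$. The nuclear norm divided by $d$ is $|M|_1$, and the spectral norm is $\|M\|$. For tuples, $|(M_k)_k|_2^2=\operatorname{avg}_k|M_k|_2^2$. From here on, $c$ and $C$ are positive absolute constants that may change between lines.

"W.h.p." means with probability tending to one as $d\to\infty$, uniformly in the admissible $n$, with the other parameters fixed. We use standard facts on concentration, nets, Wishart matrices and matrix perturbation [21]–[23]. In particular, for $\alpha$ above an absolute constant, w.h.p.

$$\tfrac12I\preceq\Sigma_k\preceq2I,\qquad\|A_{i,k}-\Sigma_k\|\le C\alpha^{-1/2},\qquad\tfrac13I\preceq A_{i,k}\preceq3I\tag{2}$$

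for all $i,k$.

### B. Maximal Coding Rate Reduction

At precision $\epsilon$, the rate reduction of node $i$ is $\frac d2J_i(W_i)$, where

$$J_i(W)=\tau\log(I+\epsilon^{-2}W\bar A_iW^T)-\operatorname{avg}_k\tau\log(I+\epsilon^{-2}WA_{i,k}W^T).$$

Problem (6) of [1] maximizes the average of these objectives under norm and consensus constraints. We allow tolerances $\eta,\Delta>0$. The heads are *successful* if:

- **(S1) Normalization.** $|\tau(W_iA_{i,k}W_i^T)-1|\le\Delta$ for all $i,k$.
- **(S2) Near-optimality.** $J_i(W_i)\ge\sup_WJ_i(W)-\eta$ for all $i$.
- **(S3) Variance consensus.** $\operatorname{avg}_k|W_iA_{i,k}W_i^T-W_jA_{j,k}W_j^T|_2^2\le\Delta^2$ for every edge $ij$.

Let $b^*$ be the least cost of a protocol whose heads are successful with probability at least $2/3$.

## III. Variance Consensus with Reduced Communication

Two classes can be handled by simultaneous diagonalization.

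**Proposition 1.** (Two classes.) *Let $K=2$, $0<\Delta<1$, $9\epsilon^2\le\eta$ and $\alpha\ge C/\Delta^2$. Then $b^*=0$ for all sufficiently large $d$.*

*Proof.* See Appendix A. ∎

For more classes, the nodes agree on a few seed vectors. Each node then expands the seeds into a full basis using its own covariances.

Let $\varphi$ and $\lambda$ be the function and the number given by Lemma 2 below. For a tuple $A=(A_k)$, let $C_1(A),\dots,C_{2K}(A)$ be the symmetric matrices $\cos\varphi(A_k)/\sqrt K$ and $\sin\varphi(A_k)/\sqrt K$. They satisfy $\sum_jC_j(A)^2=I$. For a small $\theta$ depending on $\Delta$, set

$$L=\lfloor\theta^2\alpha\rfloor,\qquad s=\lceil d\lambda^{2L}/\theta^2\rceil.$$

For a seed $S\in\mathbb R^{d\times s}$, form the block row

$$M(A,S)=\sqrt{d/s}\,\big[C_{w_1}(A)\cdots C_{w_L}(A)S\big]_{w\in[2K]^L},\tag{3}$$

padded with zeros to at least $d$ columns. It is linear in $S$, and $|M(A,S)|_2=\|S\|_F/\sqrt s$.

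Let $\Gamma$ be a shared matrix with $d$ columns and independent $\mathcal N(0,1/d)$ entries. A seed gives node $i$ an orthogonal candidate head and a candidate tuple,

$$\tilde W_i(S)=\operatorname{polar}\big(M(\tilde A_i,S)\Gamma\big)^T,\qquad v_i(S)=\big(\tilde W_i(S)\tilde A_{i,k}\tilde W_i(S)^T\big)_k,$$

where $\operatorname{polar}$ is the orthogonal polar factor. The shared hash $h(v)$ consists of $\lceil Csd\log(3/\theta)\rceil$ bits

$$h_t(v)=\lfloor\langle g_t,v\rangle/\Delta+u_t\rfloor\bmod2.$$

Here the $g_t$ are standard Gaussian in the Euclidean space of tuples and the $u_t$ are uniform on $[0,1]$, all independent.

> **Algorithm 1: Variance Consensus from Seeds**
>
> 1. Fix a $\theta\sqrt s$-net $\mathcal S$ of the sphere $\|S\|_F=\sqrt s$, with $|\mathcal S|\le(3/\theta)^{sd}$.
> 2. Node 1 takes $S_*$ to be the first $s$ columns of $I$ and outputs $\tilde W_1(S_*)$.
> 3. The string $h(v_1(S_*))$ is forwarded along a spanning tree.
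> 4. Each other node $i$ finds $S\in\mathcal S$ for which $h(v_i(S))$ is closest to this string in Hamming distance, and outputs $\tilde W_i(S)$.

**Remark 1.** (Computational cost.) Step 4 is an exhaustive search. The algorithm establishes how many bits suffice and is not proposed as a practical method.

## IV. Theoretical Analysis

**Theorem 1.** (Communication Lower Bound) *There are absolute constants $\eta_0,c_0,\alpha_0>0$ with the following property. Let $K\ge3$, $0<\epsilon\le1$, $\eta\le\eta_0$, $\Delta\le c_0\epsilon^4$, $\alpha\ge\alpha_0$ and $d\ge d_0(K,N)$. Then*

$$b^*\ge N\big(d^2K^{-13\alpha}-\log_2(2K)\big).$$

*Proof.* See Appendix D. ∎

**Theorem 2.** (Achievability) *Let $K\ge3$, $0<\Delta<1$ and $9\epsilon^2\le\eta$. There are $\theta,c_\Delta,C_\Delta,\alpha_\Delta>0$, depending only on $\Delta$, such that for $\alpha\ge\alpha_\Delta$ Algorithm 1 is successful w.h.p. and costs at most*

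$$N\big(d^2K^{-c_\Delta\alpha}+C_\Delta d\big).$$

*Proof.* See Appendix F. ∎

**Corollary 1.** *Fix $K\ge3$, $N$, and $\epsilon,\eta,\Delta$ satisfying both theorems. For large $d$,*

$$b^*=Nd^2K^{-\Theta(n/d)}\qquad\text{when }\ \max(\alpha_0,\alpha_\Delta)\le n/d\le\tfrac1{13}\log_Kd.$$

*For fixed $\gamma\in(0,1]$, the least $n\ge\max(\alpha_0,\alpha_\Delta)\,d$ that permits $b^*=\mathcal O(Nd^{2-\gamma})$ is of order $d\log_Kd$.*

*Proof.* In the stated range $d^2K^{-13\alpha}\ge d$, so both additive terms are absorbed, after enlarging $\alpha_\Delta$ if necessary. The second claim follows by solving each bound for $\alpha$. ∎

Theorem 1 rests on the following bound, which does not involve MCR². An *equivariant strategy* is a randomized map from $X\in(\mathbb R^{d\times2d})^K$ to $U(X)\in O(d)$ with the following symmetry: $U((gX_kh_k)_k)$ has the law of $U(X)g^T$ for all $g\in O(d)$ and $h_k\in O(2d)$.

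**Theorem 3.** (Agreement on a Basis) *Let $K\ge2$, and let $X,Y\in(\mathbb R^{d\times 2d})^K$ be standard Gaussian tuples with entrywise correlation $\rho\in(0,1)$. Let $U=U(X)$ and $V=V(Y)$ be equivariant strategies with independent private randomness. If the integer $\ell$ satisfies $\rho^{2\ell}\le1/8$, then*

$$\Pr\big(|\tau(UV^T)|\ge\tfrac12\big)\le2^{1-m},\qquad m=\Big\lfloor\frac{d^2}{8(3K)^{\ell+1}}\Big\rfloor.$$

*Proof.* See Appendix B. ∎

Noise leaves only the low-degree part of a strategy, and there are too few low-degree equivariant polynomials to carry a basis. Applying this count to tensor powers of order $d^2$ gives the exponential bound.

Two properties of the random instance connect Theorem 3 and Algorithm 1 to (S1)–(S3).

**Lemma 1.** (Rigidity) *Fix a positive definite $B$ with $\frac12I\preceq B^2\preceq2I$, and let $T_k=B\Sigma_kB$ for $k=1,2$. W.h.p., uniformly in $B$:*

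1. *$\sum_k\|(I-P)T_kP\|_F^2\ge c\operatorname{rank}P$ for every orthogonal projection $P$ of rank at most $d/2$.*
2. *$\sum_k|[T_k,M]|_2^2\ge c|M|_2^2$ for every symmetric traceless $M$.*
3. *$\sum_k|[T_k,R]|_2^2\ge c$ for every $R\in O(d)$ with $|\tau(R)|\le\frac12$.*

*Proof.* See Appendix C. ∎

**Lemma 2.** (Expansion) *There is an absolute $c_2>0$ such that, for each $K\ge2$, some $C$-Lipschitz $\varphi:\mathbb R\to\mathbb R$ has the following property. W.h.p., the map $\Phi(M)=\sum_jC_j(\Sigma)MC_j(\Sigma)$ satisfies $|\Phi(M)|_2\le\lambda|M|_2$ for all symmetric traceless $M$, where $\lambda=K^{-c_2}$.*

*Proof.* See Appendix E. ∎

**Remark 2.** (Scope.) Theorem 1 covers every quantized, sparsified or low-rank version of the algorithm of [1], run in this model for a fixed number of iterations. The constants are not optimized, and the bounds give no numerical information at $d=128$.

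## V. Conclusion

In a Gaussian model with linear heads, variance consensus is free for two classes. For three or more it costs $Nd^2K^{-\Theta(n/d)}$ bits in the range of Corollary 1. The factor $K$ in the cost of [1] can thus be removed, but reducing the exponent of $d$ requires more local data.

We have not determined the constant in the exponent, or whether the additive term $Nd$ is necessary. An efficient protocol with this cost, and bounds for nonlinear heads, also remain open.

## Appendix

### A. Proof of Proposition 1

We first record a formula valid for all $K$. Drop the node index and put $M=\epsilon^{-2}W^TW$. Since $\det(I+\epsilon^{-2}WAW^T)=\det A\,\det(A^{-1}+M)$, the objective $J(W)$ equals a constant minus

$$\mathcal L(M)=\operatorname{avg}_k\tau\log(A_k^{-1}+M)-\tau\log(\bar A^{-1}+M).$$

The map $A\mapsto(A^{-1}+M)^{-1}$ is operator concave, by concavity of the parallel sum [24]. So the gradient of $\mathcal L$ is negative semidefinite, and $\mathcal L$ is nonincreasing in the semidefinite order. Also $\mathcal L(tI)\to0$ as $t\to\infty$, and $\mathcal L(tI)\le3/t$ under (2). Hence

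$$\sup J-J(W)=\mathcal L(\epsilon^{-2}W^TW),\qquad\text{which is at most }9\epsilon^2\text{ if }W^TW\succeq\tfrac13I.\tag{4}$$

Now let $K=2$. Each node whitens its average covariance and then diagonalizes class 1, with the eigenvalues sorted. Then $W_i^TW_i=\bar A_i^{-1}$, so (S2) follows from (4).

The two output covariances are diagonal and sum to $2I$. By (2) and Weyl's inequality, the first is entrywise within $C\alpha^{-1/2}$ of the sorted spectrum of $\bar\Sigma^{-1/2}\Sigma_1\bar\Sigma^{-1/2}$, where $\bar\Sigma=\operatorname{avg}_k\Sigma_k$. This gives (S3).

By asymptotic freeness, each $\tau(\bar\Sigma^{-1}\Sigma_k)$ converges in probability to a constant. The two constants are equal by symmetry and sum to 2, which gives (S1). ∎

### B. Proof of Theorem 3

Assume $m\ge1$. Let $\mathcal E$ be the space of polynomial maps $f:(\mathbb R^{d\times2d})^K\to(\mathbb R^d)^{\otimes2m}$ of degree at most $2\ell m$ that satisfy $f((gX_kh_k)_k)=g^{\otimes2m}f(X)$.

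*Step 1: the dimension of $\mathcal E$.* The first fundamental theorem [13] states that the invariant tensors of an orthogonal group are spanned by perfect matchings of the indices. Polarize $f$ and apply the theorem to each factor of $O(d)\times O(2d)^K$.

The matchings of column indices group the variables into letters $X_kX_k^T$. The matching of the remaining indices arranges these letters into $m$ paths joining output indices, together with closed cycles. So $\mathcal E$ is spanned by maps specified by:

- a perfect matching of the $2m$ output indices;
- a possibly empty word in the $K$ letters for each matched pair;
- a list of nonempty words, whose traces are multiplied.

The total word length is at most $\ell m$. There are $(2m-1)!!\le m^m$ matchings.

Write the $m$ open words with a separator after each. Append the closed words with their first letters marked, and pad with blanks. This encodes all the words as one string of length $(\ell+1)m$ over $2K+2\le3K$ symbols. Therefore

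$$\dim\mathcal E\le m^m(3K)^{(\ell+1)m}\le8^{-m}d^{2m}.\tag{5}$$

*Step 2: a moment bound.* Let $F(X)=\mathbb E[U^{\otimes2m}\mid X]$ and $F'(Y)=\mathbb E[V^{\otimes2m}\mid Y]$. These are $d^{2m}\times d^{2m}$ matrices of spectral norm at most 1. Their rows $F_a,F'_a$ have the equivariance that defines $\mathcal E$.

Let $\Pi$ be the projection onto Hermite degrees at most $2\ell m$. It commutes with orthogonal changes of variables, so $\Pi F_a\in\mathcal E$. Summing over a basis of $\mathcal E$ that is orthonormal in Gaussian $L^2$ gives

$$\sum_a\|\Pi F_a\|_{L^2}^2=\sum_f\big\|\mathbb E[F(X)f(X)]\big\|^2\le\dim\mathcal E.$$

Also $\sum_a\|F_a\|_{L^2}^2\le d^{2m}$, and both bounds hold for $F'$. Correlation $\rho$ multiplies the Hermite component of degree $t$ by $\rho^t$. By Cauchy–Schwarz and (5),

$$\mathbb E\,\tau(UV^T)^{2m}=d^{-2m}\sum_a\mathbb E\big[F_a(X)\cdot F'_a(Y)\big]\le\frac{\dim\mathcal E}{d^{2m}}+\rho^{2\ell m}\le2\cdot8^{-m}.$$

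Markov's inequality bounds the probability by $4^m\cdot2\cdot8^{-m}=2^{1-m}$. ∎

### C. Proof of Lemma 1

W.h.p. $\|T_k\|\le4$. We use Szarek's covering bounds [25]. In the spectral norm, for $0<u\le1$, the rank-$r$ projections of $\mathbb R^d$ have a $u$-net of size $(C/u)^{r(d-r)}$, and $O(r)$ has one of size $(C/u)^{r^2/2}$.

*Part 1.* Fix $P$ of rank $1\le r\le d/2$, and put $p=r(d-r)$ and $a=(d-r)/2$. Let $F$ and $F_\perp$ be orthonormal bases of its range and kernel. For one class, let $G'=F^TBG$ and $G''=F_\perp^TBG$. Then $F_\perp^TTF$ is a constant plus $G''G'^T/(4d)$.

Given $G'$, the columns of $G''$ are independent Gaussians with a common covariance that is at least $\frac12I$. So the conditional density of $F_\perp^TTF$ on $\mathbb R^p$ is at most $(Cd^2)^{p/2}\det(G'G'^T)^{-a}$.

By the Bartlett decomposition, $\det(G'G'^T)$ is $\det(F^TB^2F)\ge2^{-r}$ times a product of $r$ independent variables $\chi^2_\nu$ with $\nu\ge2d-r+1$. For these,

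$$\mathbb E(\chi_\nu^2)^{-a}=2^{-a}\,\Gamma(\nu/2-a)/\Gamma(\nu/2)\le d^{-a},$$

because $\nu/2-a\ge(d+1)/2$ and $(\log\Gamma)'(x)\ge\log(x-\frac12)$. The unconditional density is thus at most $(Cd)^{p/2}$. A ball of radius $u\sqrt r$ in $\mathbb R^p$ has volume at most $(Cu^2/d)^{p/2}$. By independence of the two classes,

$$\Pr\big(\|(I-P)T_kP\|_F\le u\sqrt r\text{ for }k=1,2\big)\le(Cu)^{2p}.$$

Moving $P$ by $u/24$ in spectral norm changes each block by at most $u\sqrt r/2$. A union bound over $u/24$-nets and over $r$ bounds the failure probability by $\sum_r(Cu)^{r(d-r)}$. This tends to zero for a small absolute $u$.

*Part 2.* Work in an eigenbasis of $M$, with eigenvalues $\mu_x$, and set $w_{xy}=\sum_k(T_k)_{xy}^2$. Then

$$\sum_k\|[T_k,M]\|_F^2=\sum_{x,y}w_{xy}(\mu_x-\mu_y)^2.$$

This weighted graph has degrees at most 32, and edge expansion at least $c$ by Part 1. Cheeger's inequality [26] says that expansion $h$ and degrees at most $D$ give a Laplacian gap of at least $h^2/(2D)$. Since $\sum_x\mu_x=0$, Part 2 follows.

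*Part 3.* We first treat complex structures, meaning orthogonal $\Omega$ with $\Omega^2=-I$. Let $q=d(d+1)/2$.

The matrix $H=GG^T/(2d)$ has density $f_0\det(H)^{(d-1)/2}e^{-d\operatorname{tr}H}$ on the positive definite cone. The factor after $f_0$ is at most 1, and it is at least $e^{-Cd^2}$ on the set $\|H-I\|\le\frac12$. That set has volume at least $(c/d)^{q/2}$, since it carries half the mass of an isotropic Gaussian centered at $I$ with a small variance $c/d$. Hence the densities of $H$ and of $T=(B^2+BHB)/2$ are at most $C^{d^2}d^{q/2}$.

The symmetric matrices that anticommute with $\Omega$ form a subspace of dimension $d^2/4+d/2$. If $|[T,\Omega]|_2\le u$ and $\|T\|\le4$, then the component of $T$ in this subspace has Frobenius norm at most $u\sqrt d$, and the complementary component at most $4\sqrt d$. Multiplying the volumes of these two balls, this event has probability at most $C^{d^2}u^{d^2/4}$. For both classes together, the probability is at most $C^{d^2}u^{d^2/2}$.

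A complex structure is determined by a $d/2$-dimensional subspace that it maps onto the orthogonal complement, together with that isometry. Combining nets of the Grassmannian and of $O(d/2)$ gives a $u/16$-net of size $(C/u)^{3d^2/8}$. For a small absolute $u$, a union bound shows that w.h.p.

$$\max_k|[T_k,\Omega]|_2\ge u/2\quad\text{for every complex structure }\Omega.\tag{6}$$

Now let $R=R_++R_-$ be orthogonal, split into symmetric and skew parts, with $|\tau(R)|\le\frac12$. Put $\omega^2=\sum_k|[T_k,R]|_2^2$. The commutators $[T_k,R_+]$ and $[T_k,R_-]$ are skew and symmetric respectively, so each has norm at most $\omega$. Part 2 gives $|R_+-\tau(R)I|_2\le C\omega$.

Since $d$ is even, the real normal form of $R$ gives $R_-=\Omega(I-R_+^2)^{1/2}$ for some complex structure $\Omega$. With $\sigma=(1-\tau(R)^2)^{1/2}\ge\sqrt3/2$, we obtain

$$|R_--\sigma\Omega|_2\le2|R_+-\tau(R)I|_2\le C\omega.$$

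Thus $|[T_k,\Omega]|_2\le C\omega$, and (6) gives $\omega\ge c$. ∎

### D. Proof of Theorem 1

Take a protocol of cost $b$ that succeeds with probability at least $2/3$. Some node $i$ takes part in at most $2b/N$ transmissions. Fix a neighbor $j$ of $i$.

Fix $\lfloor K/3\rfloor\ge K/5$ disjoint triples of classes. For a triple $(k_0,k_1,k_2)$ and $k\in\{k_1,k_2\}$, put

$$T_{i,k}=A_{i,k_0}^{-1/2}A_{i,k}A_{i,k_0}^{-1/2},$$

and define $T_{j,k}$ likewise. Apply Lemma 1 conditionally on $\Sigma_{k_0}$, with $B=\Sigma_{k_0}^{-1/2}$. By (2), both $T_{i,k}$ and $T_{j,k}$ are within $C\alpha^{-1/2}$ of $B\Sigma_kB$ in spectral norm. So for large $\alpha_0$, w.h.p. Parts 1 and 3 hold for $(T_{i,k_1},T_{i,k_2})$ in every triple, with a smaller $c$.

In Steps 1 and 2 we assume this event, (2), and successful heads. The small absolute constant $\kappa$ is chosen in Step 2.

*Step 1: a near-optimal head discards few directions.* Drop the index $i$, and let $M=\epsilon^{-2}W^TW$ and $r=\lceil\kappa d\rceil$. Let the columns of $F\in\mathbb R^{d\times r}$ be orthonormal eigenvectors for the $r$ smallest eigenvalues of $M$, and let $t$ be the largest of these. Define

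$$B_k=F^TA_k^{-1}F,\qquad Y_k=A_k^{-1}FB_k^{-1},$$

and define $\bar B,\bar Y$ in the same way from $\bar A$.

For large $u$ we have $M\preceq tFF^T+u(I-FF^T)$. Use the monotonicity of $\mathcal L$ from Appendix A and let $u\to\infty$. Since $\bar B\succeq\frac13I$,

$$\begin{aligned}d\,\mathcal L(M)&\ge\operatorname{avg}_k\log\det(B_k+tI)-\log\det(\bar B+tI)\\&\ge\operatorname{avg}_k\log\det B_k-\log\det\bar B-3tr.\end{aligned}\tag{7}$$

Put $E_k=\bar Y-Y_k$. Since $F^TE_k=0$ and $A_kY_k=FB_k^{-1}$, the cross terms vanish in

$$\bar B^{-1}=\bar Y^T\bar A\bar Y=\operatorname{avg}_k\big(B_k^{-1}+E_k^TA_kE_k\big).$$

The spectra of $A_k$ and $B_k$ lie in $[\frac13,3]$, and $\|E_k\|\le18$. Concavity of $\log\det$ therefore gives

$$\operatorname{avg}_k\log\det B_k-\log\det\bar B\ge c\operatorname{avg}_k\|E_k\|_F^2.\tag{8}$$

For a triple, let $Y=A_{k_0}^{1/2}Y_{k_0}$, and let $P$ project onto its range, which is the range of $A_{k_0}^{-1/2}F$. The singular values of $Y$ are at least $3^{-1/2}$, because $F^TY_{k_0}=I$. For $k\in\{k_1,k_2\}$,

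$$T_kY=A_{k_0}^{-1/2}FB_k^{-1}+A_{k_0}^{-1/2}A_k(E_k-E_{k_0}).$$

The first term has its columns in the range of $P$. Hence $\|(I-P)T_kP\|_F\le C\|E_k-E_{k_0}\|_F$. By Part 1 of Lemma 1, the sum of $\|E_k\|_F^2$ over each triple is at least $cr$.

Combining this with (4), (7) and (8),

$$\eta\ge\mathcal L(M)\ge(r/d)(c_1-3t),$$

where $c_1$ is absolute and independent of $\kappa$. Set $\eta_0=\kappa c_1/2$. Then $t\ge c_1/6$. So all but at most $\kappa d$ eigenvalues of $W_iW_i^T$ are at least $c_1\epsilon^2/6$.

*Step 2: consensus yields a common basis.* By (S3), some triple has all three of its residuals between $i$ and $j$ at most $3\Delta$. For $l\in\{i,j\}$, node $l$ can compute a polar decomposition $\tilde W_l\tilde A_{l,k_0}^{1/2}=H_l\tilde U_l$, with $H_l\succeq0$. Put $U_l=\tilde U_lQ_l$. Then

$$W_lA_{l,k_0}W_l^T=H_l^2,\qquad W_lA_{l,k}W_l^T=H_lU_lT_{l,k}U_l^TH_l.$$

By (S1), $|H_l|_2^2\le2$. The Powers–Størmer inequality [27] gives $|H_i-H_j|_2^2\le|H_i^2-H_j^2|_1\le3\Delta$.

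For $k\in\{k_1,k_2\}$, let $E=U_iT_{i,k}U_i^T-U_jT_{j,k}U_j^T$, so that $\|E\|\le9$. Hölder's inequality gives

$$|H_iEH_i|_1\le3\Delta+9\,|H_i-H_j|_2\big(|H_i|_2+|H_j|_2\big)\le C\sqrt\Delta.$$

We have $H_i^2\succeq\frac13W_iW_i^T$. By Step 1, $H_i$ has a spectral projection $\Pi$ of corank at most $\kappa d$ on whose range $H_i^2\succeq c\epsilon^2$. Thus $|\Pi E\Pi|_1\le C\sqrt\Delta/\epsilon^2\le C\sqrt{c_0}$. The remainder $E-\Pi E\Pi$ has rank at most $2\kappa d$ and spectral norm at most 18. Therefore

$$|E|_2^2\le9|E|_1\le C(\sqrt{c_0}+\kappa).$$

With $R=U_j^TU_i$ we have $U_j^TEU_i=RT_{i,k}-T_{j,k}R$. It follows that

$$|[T_{i,k},R]|_2^2\le C(\sqrt{c_0}+\kappa+1/\alpha_0).$$

Choose $\kappa$ and $c_0$ small and $\alpha_0\ge8$ large. Part 3 of Lemma 1 then forces

$$|\tau(U_iU_j^T)|\ge\tfrac12.\tag{9}$$

*Step 3: simulating the samples.* Let $\delta^2=1/(2\alpha)$ and $\rho=(1+\delta^2)^{-1/2}$. Give Bob the tuple $G=(G_k)$. Give Alice $X=\rho(G+\delta\Xi)$, where $\Xi$ is an independent standard Gaussian tuple. Then $X$ and $G$ are standard Gaussian with correlation $\rho$.

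Bob generates the data and rotations of all nodes other than $i$. Alice draws $Q_i$ and standard Gaussian matrices $\Lambda_k\in\mathbb R^{2d\times n}$, and sets

$$D_{i,k}=\frac1{\sqrt2}\Big(\frac{X_k\Lambda_k}{\rho\sqrt{2d}}+\Theta_k\Big).$$

Here $\Theta_k$ has independent centered Gaussian rows with covariance $I_n-\delta^2\Lambda_k^T\Lambda_k/(2d)$. This matrix is positive semidefinite when $\|\Lambda_k\|\le2\sqrt n$. That fails with probability at most $e^{-n/8}$, and Alice then takes $\Theta_k=0$.

Given $G$ and an admissible $\Lambda_k$, the matrix $\delta\Xi_k\Lambda_k/\sqrt{2d}+\Theta_k$ is standard Gaussian. By (1), the simulated instance is therefore within total variation distance $Ke^{-n/8}$ of the true one.

So for large $d$, with probability at least $1/2$, (9) holds for some triple. Fix a triple for which it holds with probability at least $1/K$.

*Step 4: removing the communication.* Alice simulates node $i$, and Bob simulates the rest. They replace the transmissions involving node $i$ by a shared uniformly random string, and they output $U_i$ and $U_j$ for the fixed triple. The string equals the true transcript with probability at least $2^{-2b/N}$. Hence (9) holds with probability at least $2^{-2b/N}/K$. Fix a value of all shared randomness that preserves this bound.

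Both strategies are equivariant. Replacing $X_k$ by $gX_kh_k$ changes the joint law of Alice's samples to that of $(gD_{i,k})_k$. Her node then sees $Q'D_{i,k}$, where $Q'=Q_ig$ is again Haar and independent of the samples. Her output is $\tilde U_iQ'g^T$, as required. The same argument applies to Bob.

Take $\ell=\lceil6\alpha\rceil$. Then $\rho^{2\ell}=(1+\frac1{2\alpha})^{-\ell}\le\frac18$, and Theorem 3 gives

$$2b/N\ge m-1-\log_2K.$$

Since $3K\le K^2$ and $\alpha\ge8$, we have $m+1\ge d^2K^{-12\alpha-4}/8\ge2d^2K^{-13\alpha}$. The theorem follows. ∎

### E. Proof of Lemma 2

We have $\Phi=\operatorname{avg}_k\Phi_k$, where $\Phi_k(M)=\operatorname{Re}(V_kMV_k^*)$ and $V_k=e^{\mathrm i\varphi(\Sigma_k)}$. In an eigenbasis of $\Sigma_k$, with eigenvalues $\sigma_x$, the map $\Phi_k$ multiplies the entry $(x,y)$ by $\cos(\varphi(\sigma_x)-\varphi(\sigma_y))$. It is self-adjoint, fixes $I$, and does not increase the spectral norm. Let $K_0$ be a large absolute constant.

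*Case $K<K_0$.* Take $\varphi(x)=x/2$. Under (2),

$$0\le\langle M,\Phi_kM\rangle\le|M|_2^2-\tfrac1{10}|[\Sigma_k,M]|_2^2.$$

Apply Part 2 of Lemma 1, with $B=I$, to $\lfloor K/2\rfloor$ disjoint pairs of classes. The norm of $\Phi$ on symmetric traceless matrices is then at most $1-c$, which is at most $K^{-c_2}$ for small $c_2$.

*Case $K\ge K_0$.* Let $\varphi$ be $2\pi$ times the distribution function of the limiting spectrum of $\Sigma_k$. This law is an affine image of the Marchenko–Pastur law with ratio $\frac12$, so it has bounded density. Thus $\varphi$ is Lipschitz and $\mathbb E|\tau(V_k)|^2\to0$.

By orthogonal invariance and Schur's lemma, $\mathbb E\Phi$ acts as a scalar on symmetric traceless matrices. The trace of $\Phi_k$ on all symmetric matrices is $(|\operatorname{tr}V_k|^2+d)/2$, so this scalar tends to zero. It remains to bound $\Psi=\Phi-\mathbb E\Phi$.

A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. The function $t\mapsto e^{\mathrm i\varphi((1+t^2)/2)}$ is Lipschitz, since $\varphi$ is eventually constant. Applying it to the symmetric dilation of $G_k/\sqrt{2d}$ shows that $G_k\mapsto V_k$ is $C/\sqrt d$-Lipschitz.

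Let $\mathcal B_r$ be the set of symmetric matrices of rank at most $r$ and spectral norm at most 1. For fixed $M,M'\in\mathcal B_r$, the function $\operatorname{tr}(M'\Phi(M))$ is $C\sqrt{r/(Kd)}$-Lipschitz in $(G_k)_k$. Gaussian concentration gives

$$\Pr\big(|\operatorname{tr}(M'\Psi(M))|>tr/\sqrt K\big)\le2e^{-ct^2rd}.$$

The set $\mathcal B_r$ has a $\frac18$-net of size $e^{Crd}$ in the spectral norm. The error of a net point is $\frac18$ times a sum of two members of $\mathcal B_r$. So the supremum over $\mathcal B_r\times\mathcal B_r$ is at most twice the maximum over the net. Taking $t$ to be a large constant, w.h.p.

$$|\operatorname{tr}(M'\Psi(M))|\le Cr/\sqrt K\qquad\text{for all }r\text{ and all }M,M'\in\mathcal B_r.\tag{10}$$

By self-adjointness and contractivity, the left side is also at most $2\min(\operatorname{rank}M,\operatorname{rank}M')$.

Now let $M$ be symmetric with $\|M\|_F=1$, and order its eigenvalues by decreasing modulus. Let $M_a$ be its spectral part with indices in $[2^a,2^{a+1})$, and put $x_a=2^{a/2}\|M_a\|$. Then $\sum_ax_a^2\le2$. The two bounds give

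$$|\operatorname{tr}(M_a\Psi(M_{a'}))|\le x_ax_{a'}\min\big(CK^{-1/2}2^{|a-a'|/2},\ 2\cdot2^{-|a-a'|/2}\big).$$

The sum of this minimum over $a-a'\in\mathbb Z$ is at most $CK^{-1/4}$. So the norm of $\Phi$ on symmetric traceless matrices is at most $CK^{-1/4}+o(1)\le K^{-1/8}$. ∎

### F. Proof of Theorem 2

Take $\alpha_\Delta$ so large that $\lambda^{2L}\le\theta^2$, which gives $s\le d$, and that $C\alpha^{-1/2}\le\theta$ in (2). The heads are orthogonal. Hence (S2) follows from (4), and (S1) holds w.h.p. because $\tau(A_{i,k})\to1$.

It remains to prove (S3). Since $M(QAQ^T,QS)=QM(A,S)$ for orthogonal $Q$, we may work in the unrotated coordinates. There node 1 uses the seed $S=Q_1^TS_*$. This is a Haar orthonormal $s$-frame, independent of all $\Sigma_k$ and $A_{i,k}$.

*Step 1: the seed spreads evenly.* Let $M_0=M(\Sigma,S)$. By Lemma 2,

$$|M_0M_0^T-I|_2=\big|\Phi^L\big(\tfrac dsSS^T-I\big)\big|_2\le\lambda^L\sqrt{d/s}\le\theta.$$

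Write $M_0=(M_0M_0^T)^{1/2}O$ with $OO^T=I$. Since $|\sqrt x-1|\le|x-1|$, we get $|M_0-O|_2\le\theta$.

*Step 2: the sampling error grows like $\sqrt L$.* Let $\Psi_i(X)=\sum_jC_j(A_i)XC_j(\Sigma)$. This map is self-adjoint, and by Cauchy–Schwarz it is a contraction for both $|\cdot|_2$ and $\|\cdot\|$. Expanding (3),

$$|M(A_i,S)-M_0|_2^2=2-\tfrac2s\operatorname{tr}\big(S^T\Psi_i^L(I)S\big).$$

Over the choice of $S$, this quantity has variance $\mathcal O(1/d)$, because each column is uniform on the sphere. Its mean is $2-2\langle I,\Psi_i^LI\rangle$. Since $1-x^L\le L(1-x)$ on $[-1,1]$, the mean is at most

$$2L\big(1-\langle I,\Psi_iI\rangle\big)=L\sum_j|C_j(A_i)-C_j(\Sigma)|_2^2\le CL/\alpha\le C\theta^2.$$

Put $S_1=S$. For $i\ne1$, let $Q_iS_i$ be a point of $\mathcal S$ nearest to $Q_iS$. By linearity in the seed, w.h.p. every $M_i=M(A_i,S_i)$ satisfies $|M_i-O|_2\le C\theta$.

*Step 3: rounding to a basis.* The matrices $M_i$ and $O$ are independent of $\Gamma$. The quantity $|(M_i-O)\Gamma|_2^2$ has conditional mean $|M_i-O|_2^2$ and relative variance at most $2/d$. So w.h.p. $|M_i\Gamma-O\Gamma|_2\le C\theta$.

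Write $O\Gamma=HU_0$ in polar form, and let $U_i$ be the polar factor of $M_i\Gamma$. Since $U_i$ maximizes $\langle U,M_i\Gamma\rangle$ over $O(d)$,

$$\tfrac12|H^{1/2}(U_0-U_i)|_2^2=\langle U_0-U_i,O\Gamma\rangle\le\langle U_0-U_i,O\Gamma-M_i\Gamma\rangle\le C\theta.$$

The square matrix $O\Gamma$ has independent $\mathcal N(0,1/d)$ entries. By the quarter-circle law, w.h.p. at most $d\sqrt\theta$ eigenvalues of $H$ lie below $\sqrt\theta$. Splitting along these eigenvalues gives $|U_0-U_i|_2^2\le C\sqrt\theta$.

The seed $Q_iS_i$ gives node $i$ the candidate tuple $(U_i^TA_{i,k}U_i)_k$. It lies within $C\theta^{1/4}$ of $(U_0^T\Sigma_kU_0)_k$. Choose $\theta$ so that this is at most $\Delta/8$. Then every node has a candidate within $\Delta/4$ of $v_1(S_*)$.

*Step 4: decoding.* Two tuples at distance $t\Delta$ differ in a given hash bit with probability

$$p(t)=\mathbb E\operatorname{dist}(tg,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{e^{-\pi^2j^2t^2/2}}{j^2},\qquad g\sim\mathcal N(0,1).$$

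This function is strictly increasing, and $p(\frac12)-p(\frac14)$ is a positive absolute constant. By Hoeffding's inequality and a union bound over $\mathcal S$, w.h.p. every node selects a tuple within $\Delta/2$ of $v_1(S_*)$. This proves (S3).

The cost is $(N-1)\lceil Csd\log(3/\theta)\rceil$, and $sd\le d^2K^{-2c_2L}/\theta^2+d$. For large $\alpha_\Delta$ we have $L\ge\theta^2\alpha/2$, and the stated bound follows with $c_\Delta=c_2\theta^2/2$. ∎

## References

[1] Z. Tian, C. Ben Issaid, M. Bennis, "Semantic-based distributed learning for diverse and discriminative representations," arXiv:2604.18237, 2026.

[2] Y. Yu, K. H. R. Chan, C. You, C. Song, Y. Ma, "Learning diverse and discriminative representations via the principle of maximal coding rate reduction," *NeurIPS*, 2020.

[3] P. Wang et al., "A global geometric analysis of maximal coding rate reduction," *ICML*, 2024.

[4] J. Cerviño, N. NaderiAlizadeh, A. Ribeiro, "Federated representation learning via maximal coding rate reduction," arXiv:2210.00299, 2022.

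[5] G. D'Acunto et al., "Sheaf-based federated representation learning," arXiv:2608.10016, 2026.

[6] V. Charisopoulos, A. R. Benson, A. Damle, "Communication-efficient distributed eigenspace estimation," *SIAM J. Math. Data Sci.*, 2021.

[7] N. Dym, H. Lawrence, J. W. Siegel, "Equivariant frames and the impossibility of continuous canonicalization," *ICML*, 2024.

[8] Z. Huang, X. Lin, W. Zhang, Y. Zhang, "Communication-efficient distributed covariance sketch, with application to distributed PCA," *JMLR*, 2021.

[9] J. Y. Tan, G. Han, "Information-theoretic bounds for sparse covariance estimation in the vertical-split distributed model," arXiv:2606.07124, 2026.

[10] A. Bogdanov, E. Mossel, "On extracting common random bits from correlated sources," *IEEE Trans. Inf. Theory*, 2011.

[11] C. Canonne, V. Guruswami, R. Meka, M. Sudan, "Communication with imperfectly shared randomness," *IEEE Trans. Inf. Theory*, 2017.

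[12] V. Guruswami, J. Radhakrishnan, "Tight bounds for communication-assisted agreement distillation," *CCC*, 2016.

[13] H. Weyl, *The Classical Groups*, Princeton, 1939.

[14] C. Procesi, "The invariant theory of n×n matrices," *Adv. Math.*, 1976.

[15] D. Kunisky, C. Moore, A. S. Wein, "Tensor cumulants for statistical inference on invariant distributions," *FOCS*, 2024.

[16] J. von Neumann, "Approximative properties of matrices of high finite order," *Portugaliae Math.*, 1942.

[17] M. B. Hastings, "Random unitaries give quantum expanders," *Phys. Rev. A*, 2007.

[18] G. Pisier, "Quantum expanders and geometry of operator spaces," *J. Eur. Math. Soc.*, 2014.

[19] Y. Bilu, N. Linial, "Lifts, discrepancy and nearly optimal spectral gap," *Combinatorica*, 2006.

[20] P. T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inf. Theory*, 2012.

[21] R. Vershynin, *High-Dimensional Probability*, Cambridge, 2018.

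[22] J. A. Mingo, R. Speicher, *Free Probability and Random Matrices*, Springer, 2017.

[23] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[24] W. N. Anderson, R. J. Duffin, "Series and parallel addition of matrices," *J. Math. Anal. Appl.*, 1969.

[25] S. J. Szarek, "Metric entropy of homogeneous spaces," *Banach Center Publ.*, vol. 43, 1998.

[26] A. Sinclair, M. Jerrum, "Approximate counting, uniform generation and rapidly mixing Markov chains," *Inf. Comput.*, 1989.

[27] R. T. Powers, E. Størmer, "Free states of the canonical anticommutation relations," *Commun. Math. Phys.*, 1970.
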